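\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Tr}{\mathbf{Tr}}
\newcommand{\vc}{\operatorname{vec}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}

\title{\LARGE \bf Optimal Distributed Control with Communication Delays:\\
A Short Proof for the Three-Vehicle Chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Feyzmahdavian, Alam and
Gattami on state-feedback LQG control of three subsystems with delayed
communication and correlated disturbances. An arbitrary, possibly nonlinear,
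input is projected on the two latest disturbances. The coefficients inherit
the sparsity of the communication pattern, and the optimal controller can
then be read off from one identity for the cost. No theorem on team decisions
is needed. For a positive definite noise covariance and a stabilizing Riccati
solution, the controller minimizes the average cost among policies whose
mean-square state grows sublinearly. It does so among all policies when the
Riccati recursion converges to that solution, as the original derivation
assumes. Two signs in the original statement are corrected.
\end{abstract}

\section{INTRODUCTION}

A large plant is often run by several controllers, each of which hears about
distant parts of the plant only after a delay. A platoon of heavy duty
vehicles is a typical case. Air drag couples each vehicle to its neighbors,
and messages take time to travel along the platoon. Wind acts on all vehicles
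at once, so the disturbances are correlated.

In \cite{FAG}, Feyzmahdavian, Alam and Gattami found the optimal linear
quadratic Gaussian (LQG) controller for three vehicles.\footnote{The abstract
of the arXiv version of \cite{FAG} mentions output feedback, but its model
and theorems concern state feedback.} They first restrict the search to linear
policies by the theorem of Ho and Chu \cite{HoChu}, which rests on Radner's
theory of static teams \cite{Radner}. They then condition on the shared
history, derive the dynamics of the resulting estimate, solve two separate
optimization problems, and pass to the limit. The output-feedback extension
\cite{FGJ} follows the same route. The solutions in \cite{LD11,LL} require
the disturbances of different subsystems to be independent. The
$\mathcal H_2$ solution in \cite{LD15} uses a Youla parametrization and
optimizes over linear time-invariant controllers. In \cite{Rantzer,Gattami},
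delays are expressed as covariance constraints, which leads to semidefinite
programs.

The main contribution of this paper is a direct proof of the theorem of
\cite{FAG}, with the signs and the meaning of optimality specified in
Sec.~\ref{sec:main}. We complete the square and project each input on the two
latest disturbances. For every policy, the cost becomes a constant, plus a
quadratic function of the projection coefficients, plus a nonnegative
remainder. The proposed controller minimizes the quadratic function and has
zero remainder. This single observation replaces both the appeal to team
theory and the auxiliary control problem for the estimate.

The ingredients have precedents. The controller is due to \cite{FAG}, as are
the decomposition in Lemma~\ref{lem:dec} for \emph{linear} policies and the
pairing and vectorization of the gains. Writing inputs as functions of
disturbances is standard, see \cite{LL}, and the use of second moments is in
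the spirit of \cite{Rantzer,Gattami}. The Gaussian property we use underlies
\cite{Radner}. Lin and Bitar \cite{LinBitar} use the same kind of projection
to bound the cost of constrained problems from below. Afshari and Mahajan
\cite{AM} combine completion of squares with orthogonal projection in a model
with packet drops. What is added here is that two projection coefficients
per time step suffice to solve the problem of \cite{FAG} exactly.

Sec.~\ref{sec:problem} describes the problem and Sec.~\ref{sec:main} states
the theorem. The proof is in Sec.~\ref{sec:proof}, followed by an example in
Sec.~\ref{sec:num} and conclusions in Sec.~\ref{sec:concl}.

\subsection*{Notation}
We write $x(0:k)$ for $x(0),\dots,x(k)$. For an index set $S$, $[b]_S$ and
$[Y]_{SS}$ are the corresponding sub-vector and principal sub-matrix. The
operator $\vc$ stacks columns, and $\otimes$ is the Kronecker product. For
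random vectors, $\|y\|_H^2=\E\{y^THy\}$, and $y\perp z$ means
$\E\{yz^T\}=0$. Signals and gains at negative times are zero.

\section{System Model and Problem Description}
\label{sec:problem}

\subsection{System Model}
Vehicle $i\in\{1,2,3\}$ has a state vector $x_i$ and an input vector $u_i$,
and
\[
x(k+1)=Ax(k)+Bu(k)+w(k).
\]
Here $B$ is block diagonal, and the blocks $A_{13}$ and $A_{31}$ vanish. The
vectors $x(0),w(0),w(1),\dots$ are independent and Gaussian with zero mean.
The covariance of $w(k)$ is $W$, which may be full. The covariance of $x(0)$
is $P_0$, which may be singular. With $v(0)=x(0)$ and $v(k)=w(k-1)$ for
$k\ge1$, the dynamics read
\begin{equation}
x(k)=Ax(k-1)+Bu(k-1)+v(k),\quad k\ge0. \label{dyn}
\end{equation}
A message needs one time step to reach a neighbor, so at time $k$ vehicle $i$
knows
\begin{equation}
\cI_i(k)=\{x_j(t):\ t\le k-|i-j|\}. \label{info}
\end{equation}
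In particular, all vehicles know $x(0:k-2)$.

\subsection{Cost Function}
The finite horizon cost and the average cost are
\begin{align*}
J_N&=\|x(N)\|_{Q_0}^2+\sum_{k=0}^{N-1}
      \bigl(\|x(k)\|_Q^2+\|u(k)\|_R^2\bigr),\\
\bar J&=\limsup_{N\to\infty}J_N/N .
\end{align*}

\subsection{Problem Formulation}
A policy is \emph{admissible} if each $u_i(k)$ is a Borel function of
$\cI_i(k)$ with finite second moment. The moment condition only excludes
policies of infinite cost. We seek an admissible policy of least cost.

\begin{assumption}\label{ass}
$Q$ and $Q_0$ are positive semidefinite. $R$ and $W$ are positive definite.
\end{assumption}

\section{Main Result}
\label{sec:main}

Among the matrices that map states to inputs, let $\cF$ be the block diagonal
ones, and let $\cM$ be those whose blocks $(1,3)$ and $(3,1)$ vanish. Let $S$
index the entries of $\vc[F\;M]$ that are free when $F\in\cF$ and $M\in\cM$.

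\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold. Suppose that a symmetric matrix $X$ satisfies
\begin{gather*}
X=A^TXA+Q-L^THL,\\
H=B^TXB+R,\qquad L=-H^{-1}B^TXA,
\end{gather*}
and that all eigenvalues of $A+BL$ lie in the open unit disc. Put
{\small
\begin{align*}
Y&=\begin{bmatrix}W\otimes(H+B^TL^THLB)&-W\otimes B^TL^TH\\
-W\otimes HLB&W\otimes H\end{bmatrix},\\
b&=\begin{bmatrix}W\otimes H\\0\end{bmatrix}\vc(L)
+\begin{bmatrix}-W\otimes B^TL^TH\\W\otimes H\end{bmatrix}\vc(LA).
\end{align*}}%
Then $Y$ is positive definite. Define $F\in\cF$ and $M\in\cM$ by
\begin{equation}
\bigl[\vc[F\;M]\bigr]_S=[Y]_{SS}^{-1}[b]_S . \label{gains}
\end{equation}
The controller
\begin{equation}
\begin{aligned}
\zeta(k+1)={}&Ax(k)+Bu(k),\\
\xi(k+1)={}&A\zeta(k)+BL\xi(k)\\
&+BM\bigl(x(k-1)-\zeta(k-1)\bigr),\\
u(k)={}&F\bigl(x(k)-\zeta(k)\bigr)+L\xi(k)\\
&+M\bigl(x(k-1)-\zeta(k-1)\bigr),
\end{aligned}\label{ctrl}
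\end{equation}
with $\zeta(0)=\xi(0)=0$, has the following properties.
\begin{enumerate}
\item[a)] It is admissible, the second moments of all closed-loop signals are
bounded, and $\xi(k)=\E\{x(k)\,|\,x(0:k-2)\}$.
\item[b)] It minimizes $\bar J$ among admissible policies with
$\E\{x(N)^Tx(N)\}=o(N)$.
\item[c)] Suppose that the Riccati recursion \eqref{ric}, started at $Q_0$,
converges to $X$. Then the controller minimizes $\bar J$ among all admissible
policies. Moreover, for each fixed $k\ge2$, the optimal finite horizon gains
$F(k),M(k),L(k)$ of Theorem~\ref{thm:fin} tend to $F,M,L$ as $N\to\infty$.
\end{enumerate}
\end{theorem}

This is Theorem~1 of \cite{FAG} with two signs corrected. There, the
quadratic term of the algebraic Riccati equation and the gain $L$ are printed
with plus signs. The formulas for $Y$, $b$ and the controller are unchanged.

The steady state derivation in \cite{FAG} assumes the convergence in c), and
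part b) shows what holds without it. Some such condition is necessary. For
$A=2I$, $B=R=I$ and $Q=Q_0=0$, the stabilizing solution is $X=3I$ and
\eqref{ctrl} has positive cost, whereas $u=0$ costs nothing.

\section{Optimal Controller Derivation}
\label{sec:proof}

We start from the usual completion of squares \cite{Astrom}, whose proof is
recalled in the appendix.

\begin{proposition}\label{prop:sq}
Let $X(N)=Q_0$ and, for $k=N-1,\dots,0$,
\begin{equation}
\begin{aligned}
H(k)&=B^TX(k+1)B+R,\\
L(k)&=-H(k)^{-1}B^TX(k+1)A,\\
X(k)&=A^TX(k+1)A+Q-L(k)^TH(k)L(k).
\end{aligned}\label{ric}
\end{equation}
Each $H(k)$ is positive definite, and every admissible policy satisfies
\[
J_N=J_w+\sum_{k=0}^{N-1}\|u(k)-L(k)x(k)\|_{H(k)}^2,
\]
where $J_w=\sum_{k=0}^{N}\|v(k)\|_{X(k)}^2$ does not depend on the policy.
\end{proposition}

\subsection{State and Controller Decomposition}

\begin{lemma}\label{lem:dec}
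For every admissible policy, linear or not, there are $F(k)\in\cF$ and
$M(k)\in\cM$ such that
\begin{equation}
\begin{aligned}
x(k)&=v(k)+\bigl(A+BF(k-1)\bigr)v(k-1)+\hat x(k),\\
u(k)&=F(k)v(k)+M(k)v(k-1)+\hat u(k),
\end{aligned}\label{dec}
\end{equation}
with $\hat x(k)$ and $\hat u(k)$ orthogonal to $v(k)$ and $v(k-1)$.
\end{lemma}

\begin{proof}
Let $\cV_i(k)=\{v_j(t):t\le k-|i-j|\}$, and note that
$\cV_j(t)\subseteq\cV_i(k)$ whenever $t\le k-|i-j|$. By induction on $k$,
both $x_i(k)$ and $u_i(k)$ are functions of $\cV_i(k)$: use \eqref{dyn} for
the former and then \eqref{info} for the latter.

Fix $t\in\{k,k-1\}$, and let $y$ be the part of $v(t)$ that belongs to
$\cV_i(k)$. Linear least-squares projection on $y$ gives
\[
u_i(k)=Ky+e,\qquad v(t)=Cy+r,\qquad e,r\perp y .
\]
Since $v$ is Gaussian and independent over time, the zero-mean vector $r$ is
independent of $\cV_i(k)$. But $e$ is a function of $\cV_i(k)$. Hence
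$e\perp r$, and so $e\perp v(t)$.

For $t=k$ we have $y=v_i(k)$. For $t=k-1$, $y$ consists of the $v_j(k-1)$
with $|i-j|\le1$. Stacking the matrices $K$ over $i$ therefore gives
$F(k)\in\cF$ and $M(k)\in\cM$ with
\begin{equation}
\begin{aligned}
u(k)-F(k)v(k)&\perp v(k),\\
u(k)-M(k)v(k-1)&\perp v(k-1).
\end{aligned}\label{orth}
\end{equation}
As $v(k)\perp v(k-1)$, the claim on $\hat u(k)$ follows. By \eqref{dyn},
\begin{align*}
\hat x(k)={}&A\bigl(x(k-1)-v(k-1)\bigr)\\
&+B\bigl(u(k-1)-F(k-1)v(k-1)\bigr).
\end{align*}
Both terms are independent of $v(k)$. The first is also independent of
$v(k-1)$, and the second is orthogonal to $v(k-1)$ by \eqref{orth}.
\end{proof}

The decomposition \eqref{dec} writes $u(k)-L(k)x(k)$ as a sum of three
mutually orthogonal terms,
\begin{equation}
\begin{aligned}
&\bigl(F(k)-L(k)\bigr)v(k)\\
&+\bigl(M(k)-L(k)(A+BF(k-1))\bigr)v(k-1)\\
&+\bigl(\hat u(k)-L(k)\hat x(k)\bigr).
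\end{aligned}\label{err}
\end{equation}
Insert this in Proposition~\ref{prop:sq} and collect the two terms that
contain each $v(k)$. The result is the identity
\begin{equation}
\boxed{\begin{aligned}
J_N=J_w&+\sum_{k=0}^{N-1}\phi_k\bigl(F(k),M(k+1)\bigr)\\
&+\sum_{k=0}^{N-1}\|\hat u(k)-L(k)\hat x(k)\|_{H(k)}^2
\end{aligned}}\label{key}
\end{equation}
where
\begin{align*}
\phi_k(F,M)={}&\|(F-L(k))v(k)\|_{H(k)}^2\\
&+\|(M-L(k+1)(A+BF))v(k)\|_{H(k+1)}^2 ,
\end{align*}
and the second term is omitted for $k=N-1$. The functions $\phi_k$ do not
depend on the policy.

\subsection{Estimation Structure}
The controller \eqref{ctrl} realizes any prescribed coefficients in
\eqref{dec} and makes the last sum in \eqref{key} vanish.

\begin{lemma}\label{lem:real}
Use any gains $F(k)\in\cF$, $M(k)\in\cM$ and $L(k)$ in \eqref{ctrl}. The
resulting policy is admissible. The conclusion of Lemma~\ref{lem:dec} holds
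with these gains and with
\[
\hat x(k)=\xi(k)=\E\{x(k)\,|\,x(0:k-2)\},\quad \hat u(k)=L(k)\hat x(k).
\]
\end{lemma}

\begin{proof}
By \eqref{dyn}, $x(k)-\zeta(k)=v(k)$. Subtracting the first two equations in
\eqref{ctrl} then gives
\[
\zeta(k+1)-\xi(k+1)=\bigl(A+BF(k)\bigr)v(k).
\]
Hence \eqref{dec} holds with $\hat x(k)=\xi(k)$ and $\hat u(k)=L(k)\xi(k)$.
By induction, $\zeta(k)$ is a linear function of $x(0:k-1)$, and $\xi(k)$ is
a linear function of $x(0:k-2)$. Since $v(k)$ and $v(k-1)$ are independent of
$x(0:k-2)$, the orthogonality and the formula for $\xi(k)$ follow.

At time $k$, every vehicle thus knows $\xi(k)$ and $\zeta(k-1)$. So vehicle
$i$ knows $v_j(k-1)=x_j(k-1)-\zeta_j(k-1)$ for $|i-j|\le1$. It obtains
$v_i(k)$ from \eqref{dyn}, using its own previous input. By the sparsity of
$F(k)$ and $M(k)$, this is all that $u_i(k)$ requires.
\end{proof}

\subsection{Finite Horizon Controller Derivation}

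\begin{theorem}\label{thm:fin}
Let Assumption~\ref{ass} hold. For $0\le k<N$, let $(F(k),M(k+1))$ minimize
$\phi_k$ over $\cF\times\cM$, and put $M(0)=0$. With these gains and $L(k)$
from \eqref{ric}, the controller \eqref{ctrl} minimizes $J_N$ among all
admissible policies, and
\begin{equation}
\min J_N=J_w+\sum_{k=0}^{N-1}\min_{\cF\times\cM}\phi_k . \label{value}
\end{equation}
The optimal input process is almost surely unique.
\end{theorem}

\begin{proof}
A nonnegative quadratic function attains its minimum on a subspace. By
Lemma~\ref{lem:dec} and \eqref{key}, no policy costs less than the right side
of \eqref{value}. By Lemma~\ref{lem:real} and \eqref{key}, the stated
controller attains it.

An optimal policy must therefore minimize every $\phi_k$ and have
$\hat u(k)=L(k)\hat x(k)$. By strict convexity of squared norms, all
minimizers of $\phi_k$ give the same random vectors inside its norms. This
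determines \eqref{err}, and hence $u(k)$, recursively.
\end{proof}

It remains to write the minimizers in coordinates.

\begin{lemma}\label{lem:vec}
For $1\le k\le N-2$, let $Y_k=T^T\Omega T$ and $b_k=T^T\Omega c$, where
\begin{gather*}
T=\begin{bmatrix}I&0\\-I\otimes L(k+1)B&I\end{bmatrix},\quad
c=\begin{bmatrix}\vc(L(k))\\ \vc(L(k+1)A)\end{bmatrix},\\
\Omega=\operatorname{diag}\bigl(W\otimes H(k),\,W\otimes H(k+1)\bigr).
\end{gather*}
Then $Y_k$ is positive definite, and the unique minimizer of $\phi_k$ over
$\cF\times\cM$ is given by \eqref{gains} with $Y_k,b_k$ in place of $Y,b$.
\end{lemma}

\begin{proof}
With $d=\vc[F\;M]$, Proposition~\ref{prop:kron} gives
\[
\phi_k=(Td-c)^T\Omega(Td-c)=d^TY_kd-2b_k^Td+c^T\Omega c .
\]
Since $T$ is invertible and $\Omega$ is positive definite, $Y_k$ is positive
definite. As $d$ vanishes outside $S$, the minimizer solves
$[Y_k]_{SS}[d]_S=[b_k]_S$.
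\end{proof}

\subsection{Steady State Controller Derivation}
We now prove Theorem~\ref{thm:main}. The Riccati equation can be written as
\[
X=(A+BL)^TX(A+BL)+Q+L^TRL,
\]
so stability of $A+BL$ makes $X$ positive semidefinite. We may thus take $X$
as terminal weight, in which case \eqref{ric} is constant. Multiplying out
$T^T\Omega T$ and $T^T\Omega c$ then gives $Y_k=Y$ and $b_k=b$. So $Y$ is
positive definite, and for $1\le k\le N-2$ all $\phi_k$ equal one function
$\phi$, which is minimized by \eqref{gains}. Put
\[
\gamma=\Tr\{XW\}+\phi(F,M).
\]

a) By Lemma~\ref{lem:real}, only boundedness is left to show. The last term
of \eqref{err} vanishes, so $u(k)-Lx(k)$ has bounded second moments. The same
then holds for the state of the stable system
\[
x(k+1)=(A+BL)x(k)+B\bigl(u(k)-Lx(k)\bigr)+w(k),
\]
and consequently for $u$, $\zeta$ and $\xi$.

b) With terminal weight $X$, identity \eqref{key} gives $J_N\ge(N-2)\gamma$
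for every admissible policy, and $J_N=N\gamma+O(1)$ for \eqref{ctrl}.
Restoring the weight $Q_0$ changes $J_N$ by $o(N)$ for the policies in b),
which include \eqref{ctrl} by a). Hence they all have $\bar J\ge\gamma$, with
equality for \eqref{ctrl}.

c) With terminal weight $Q_0$, the matrix $X(k)$ depends only on $N-k$ and
tends to $X$ as $N-k\to\infty$. Then $H(k)\to H$ and $L(k)\to L$. By
Lemma~\ref{lem:vec}, for $k\ge1$ the minimizer and the minimum of $\phi_k$
tend to those of $\phi$. The minima for $k=0$ and $k=N-1$ are at most
$\phi_k(0,0)$, which is bounded in $N$. Dividing \eqref{value} by $N$ gives
$\min J_N/N\to\gamma$. Thus every admissible policy has $\bar J\ge\gamma$,
and the proof is complete.\hfill$\blacksquare$

\begin{remark}
Gaussianity of $x(0)$ serves only to make $F(0)$ and $M(1)$ sparse in
Lemma~\ref{lem:dec}. Without it, take these two to be unrestricted
least-squares coefficients and use $\phi_0\ge0$ in \eqref{key}. Parts a) and
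b), and the optimality in c), therefore hold for any zero-mean $x(0)$ of
finite covariance that is independent of $w$.
\end{remark}

\section{Numerical Results}
\label{sec:num}
The following example can be checked by hand. Take scalar subsystems, and let
$\Pi$ have ones in positions $(1,3)$ and $(3,1)$ and zeros elsewhere. Let
\begin{gather*}
A=B=I,\qquad W=I+\tfrac12\Pi,\\
R=2I-\Pi,\qquad Q=\tfrac14(2I+\Pi)^2 .
\end{gather*}
Then $X=2I+\Pi$, $H=4I$ and $L=-X/4$. The middle vehicle decouples, with
$F_{22}=-1/2$ and $M_{22}=-1/4$, and the optimal $M$ is diagonal. By symmetry
and uniqueness, $F_{11}=F_{33}=f$ and $M_{11}=M_{33}=m$. This leaves
\[
\tfrac18\phi=\bigl(f+\tfrac58\bigr)^2+\bigl(m+\tfrac58(1+f)\bigr)^2
+\tfrac{3}{64}\bigl(1+(1+f)^2\bigr).
\]
Hence $f=-43/67$, $m=-15/67$, and $\gamma=7+57/134\approx7.43$. For
comparison, the undelayed centralized controller $u=Lx$ has average cost $7$.
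The choice $F=M=0$, which uses only the shared history, has average cost $16$.

\section{SUMMARY AND CONCLUSIONS}
\label{sec:concl}
We have derived the three-vehicle controller of \cite{FAG} from the single
identity \eqref{key}. The identity holds for nonlinear policies as well, so
linearity of the optimal controller is a conclusion of the argument. It
gives the finite horizon solution and, under the conditions of
Theorem~\ref{thm:main}, optimality for the average cost. A natural next step
is to treat longer chains by projecting on more of the recent disturbances.

\appendix
\subsection{Preliminaries}
\begin{proposition}[\cite{HJ}]\label{prop:kron}
For matrices of compatible sizes:
\begin{enumerate}
\item[a)] $\vc(CK)=(I\otimes C)\vc(K)$, and
$(C\otimes D)(C'\otimes D')=CC'\otimes DD'$.
\item[b)] If $W$ and $H$ are positive definite, so is $W\otimes H$.
\item[c)] If $\E\{yy^T\}=W$, then
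$\|Ky\|_H^2=\Tr\{HKWK^T\}=\vc(K)^T(W\otimes H)\vc(K)$.
\end{enumerate}
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:sq}}
If $X(k+1)$ is positive semidefinite, then $H(k)$ is positive definite.
Expanding both sides shows that, for all vectors $x$ and $u$,
\begin{multline*}
x^TQx+u^TRu+(Ax+Bu)^TX(k+1)(Ax+Bu)\\
=x^TX(k)x+(u-L(k)x)^TH(k)(u-L(k)x).
\end{multline*}
The choice $u=L(k)x$ shows that $X(k)$ is positive semidefinite in turn.
Since $v(k+1)$ has zero mean and is independent of $(x(k),u(k))$,
\begin{multline*}
\|Ax(k)+Bu(k)\|_{X(k+1)}^2\\
=\|x(k+1)\|_{X(k+1)}^2-\|v(k+1)\|_{X(k+1)}^2 .
\end{multline*}
Take expectations in the first identity at $(x(k),u(k))$, substitute the
second, and sum over $k$.\hfill$\blacksquare$

\end{document}
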